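# A short analysis of the barrier Lagrangian dual method for multi-stage stochastic convex semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Gafour and Alzalg showed that the barrier Lagrangian dual functions of a multi-stage stochastic convex semidefinite program form a self-concordant family, and deduced polynomial iteration bounds. We derive both results from one identity for the increment of the dual function. The constraint matrix is assumed to have full row rank, and the objective to be convex, $C^3$ and $\beta$-compatible with the logarithmic barrier. On the set where the dual functions are finite, one Taylor expansion of the identity gives the self-concordant family with the original parameters. The iteration bounds need no such family. For $s$ scenarios, matrices of order $k$, exactly solved subproblems and a start near the central path, a single duality-gap estimate gives both the short-step bound $O(\sqrt{sk}\ln(r^{(0)}/\epsilon))$ and the long-step bound $O(sk\ln(r^{(0)}/\epsilon))$. The constants depend on $\beta$ and, for long steps, on the update factor.

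**Keywords** Semidefinite programming · Multi-stage stochastic programming · Lagrangian dual · Self-concordance · Iteration complexity

**Mathematics Subject Classification** 90C15 · 90C22 · 90C25 · 90C51

## 1 Introduction

Let $S$ be a set of $s$ scenarios, each carrying a symmetric decision matrix $X^\zeta$ of order $k$. The multi-stage stochastic convex semidefinite programming (SCSDP) problem is

$$
\min\ f(x):=\mathbb E^\zeta f_0(x^\zeta;\zeta)\quad\text{s.t.}\quad Ax=b,\qquad X^\zeta\succeq0\ \ (\zeta\in S),\tag{1}
$$

where $x^\zeta=\operatorname{vec}(X^\zeta)$ and $Ax=b$ collects the nonanticipativity constraints. Following Zhao [2], Gafour and Alzalg [1] relax these constraints, add a logarithmic barrier with weight $r$, and apply Newton's method to the resulting dual functions $\eta(r,\cdot)$. Their central result [1, Theorem 3.2] is that these functions form a strongly self-concordant family in the sense of Nesterov and Nemirovskii [3]. Their complexity results [1, Theorems 6.3 and 6.4] are stated as consequences, with the proofs left to analogy with [4, 5].

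The existing proofs of the family property [1, 2, 6] treat its three inequalities separately. In the detailed version of Necoara and Suykens [6, Lemmas 3.3–3.5], the first comes from the theorem on Legendre transforms of self-concordant functions, and the other two from differentiating the gradient and the inverse Hessian in $r$. The short-step bound then uses the general theory of families and the quadratic convergence of Newton's method. The long-step bound needs a further argument, which in [4, 7] estimates the $r$-derivatives of the distance to the optimal value. Direct analyses that avoid families are given in [8] for linear objectives and in [9] for self-concordant ones; both concern short steps.

Our starting point is that $r$ enters the Lagrangian linearly, just as the multiplier does. A change in both is therefore described by one exact identity (Lemma 2.2), which we use in two ways.

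* Expanding it to third order displays all the derivatives in the definition of a self-concordant family at once (Theorem 3.1).
* Bounding its remainder terms from below controls both a barrier update and a Newton step. One count then covers every update factor (Theorem 5.2). This count does not use Theorem 3.1, quadratic convergence, or derivatives of the central path.

Several ingredients are classical. Counting Newton steps by a duality gap is the method of Boyd and Vandenberghe [10, Section 11.5] for the primal barrier method with exact centering. Lemma 5.2 is a dual counterpart of their estimate for inexactly centered points. Extracting a feasible point of the opposite problem from a Newton step is also well known; see, for example, [11]. That a first-order approximation of an optimizer determines the optimal value to third order is known in perturbation theory as Wigner's $2n+1$ rule. The few facts about self-concordance that we need come from [3, 12] and are reproved here. Our contribution is the shorter route through these ingredients.

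We use the following notation. Let $\mathcal E$ be the space of vectors $x=(x^\zeta:\zeta\in S)$ with symmetric blocks. We identify $x$ with the block-diagonal matrix $X$ of order $\nu:=sk$, so that $x^{\mathsf T}y=\operatorname{tr}(XY)$. Gradients, Hessians and adjoints are taken in $\mathcal E$. The cones of positive semidefinite and positive definite elements are $\mathsf S_+$ and $\mathsf S_{++}$. A prime on $\eta$ denotes $\partial/\partial r$, and $\omega(\theta):=\theta-\ln(1+\theta)$.

Section 2 introduces the dual functions and the identity. Section 3 proves the family property. Section 4 states the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 Barrier Lagrangian dual

Throughout, $f$ is convex on $\mathsf S_+$, and finite and $C^3$ on $\mathsf S_{++}$. For $r>0$ and $\lambda\in\mathbb R^n$, put

$$
F(x):=-\ln\det X,\qquad h(r,x):=f(x)+rF(x),\qquad
\eta(r,\lambda):=\sup_{x\in\mathsf S_{++}}\big\{\lambda^{\mathsf T}(Ax-b)-h(r,x)\big\}.\tag{2}
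$$

**Assumption 2.1** *The map $A:\mathcal E\to\mathbb R^n$ has full row rank.*

**Assumption 2.2** *The value $\eta(r,\lambda)$ is finite for at least one pair $(r,\lambda)$.*

In [1] the supremum is taken to be attained for every $\lambda$. This fails for linear $f$, so we assume less and work on the set where $\eta$ is finite. When the premise of [1] holds, that set is all of $\mathbb R^n$.

For $y\in\mathsf S_{++}$ and $v\in\mathcal E$, let $w_1,\dots,w_\nu$ be the eigenvalues of $Y^{-1/2}VY^{-1/2}$. Then

$$
F(y+\tau v)=F(y)-\sum_i\ln(1+\tau w_i).\tag{3}
$$

Write $|v|_y^2:=\nabla^2F(y)[v,v]=\sum_iw_i^2$ and $\|v\|_y^2:=\nabla^2_{xx}h(r,y)[v,v]$. From (3) and the convexity of $f$,

$$
|\nabla F(y)^{\mathsf T}v|\le\sqrt\nu\,|v|_y,\qquad
|\nabla^3F(y)[v,v,v]|\le2|v|_y^3,\qquad
r|v|_y^2\le\|v\|_y^2.\tag{4}
$$

**Lemma 2.1** *The set $\Lambda:=\{\lambda:\eta(r,\lambda)<\infty\}$ is open, convex and independent of $r$. For $\lambda\in\Lambda$, the supremum in (2) is attained at a unique point $x(r,\lambda)$. On $(0,\infty)\times\Lambda$, this point is a $C^2$ function and $\eta$ is $C^3$. Moreover, $\eta(r,\cdot)$ is convex and tends to $+\infty$ at the boundary of $\Lambda$.*

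**Proof:** Let $\phi(y):=f(y)-\lambda^{\mathsf T}(Ay-b)$. A nonempty sublevel set of $\phi+rF$ is convex. It is also closed, since $\phi$ has an affine minorant and $F$ blows up at the boundary of the cone.

Suppose such a set is unbounded. Then it contains a ray $y+\tau v$, $\tau\ge0$, whose eigenvalues $w_i$ are nonnegative and not all zero. By (3), the convex function $\phi$ grows at most logarithmically on this ray, so it is nonincreasing there. Since $F\to-\infty$ on the ray, $\eta(\cdot,\lambda)\equiv+\infty$.

Thus, if $\eta(r,\lambda)$ is finite for one $r$, the sublevel sets are compact for every $r$ and the supremum is attained. By strict convexity, the maximizer is the unique solution of

$$
\nabla f(x)+r\nabla F(x)=A^{\mathsf T}\lambda.\tag{5}
$$

The Jacobian of (5) in $x$ is positive definite. By the implicit function theorem, $\Lambda$ is open and $x(r,\lambda)$ is $C^2$. Hence $\eta'=-F(x)$ and $\nabla_\lambda\eta=Ax-b$ are $C^2$. Finally, $\eta(r,\cdot)$ is a supremum of affine functions, so it is convex and lower semicontinuous. It equals $+\infty$ on the boundary of $\Lambda$, and the last claim follows. □

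From now on, given $r>0$ and $\lambda\in\Lambda$, we write $x:=x(r,\lambda)$, $h:=h(r,\cdot)$ and $H:=\nabla^2h(x)$. We also put $\langle u,v\rangle:=u^{\mathsf T}Hv$. Norms and derivatives with no base point shown are taken at $x$.

Differentiating (5) shows that the derivative of $x(r,\lambda)$ in the direction $(\rho,d)$ is

$$
u=p+\rho q,\qquad\text{where}\quad p:=H^{-1}A^{\mathsf T}d,\quad q:=-H^{-1}\nabla F.\tag{6}
$$

In particular, $\nabla^2_{\lambda\lambda}\eta=AH^{-1}A^{\mathsf T}\succ0$. For $g\in\{f,F,h\}$, define the remainder

$$
R_g(v):=g(x+v)-g(x)-\nabla g(x)^{\mathsf T}v\ \ge0.
$$

**Lemma 2.2** *For $\rho>-r$ and $d\in\mathbb R^n$, with $u$ as in (6),*

$$
\eta(r+\rho,\lambda+d)=\eta(r,\lambda)-\rho F(x)+d^{\mathsf T}(Ax-b)
+\sup_{v:\ x+v\in\mathsf S_{++}}\big\{\langle u,v\rangle-R_h(v)-\rho R_F(v)\big\}.\tag{7}
$$

**Proof:** In the definition of the left side, write the variable as $x+v$ and expand $h$ and $F$ about $x$. The term $\lambda^{\mathsf T}Av$ cancels $\nabla h^{\mathsf T}v$ by (5). The remaining linear term is $(A^{\mathsf T}d-\rho\nabla F)^{\mathsf T}v=\langle u,v\rangle$. □

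## 3 Self-concordance

We add the compatibility hypothesis of [1], and set $M:=1+\beta$.

**Assumption 3.1** *For some $\beta\ge0$ and all $y\in\mathsf S_{++}$, $v\in\mathcal E$,*

$$
|\nabla^3f(y)[v,v,v]|\le\beta\,\big(3\nabla^2f(y)[v,v]\big)\big(3\nabla^2F(y)[v,v]\big)^{1/2}.
$$

**Lemma 3.1** *For all $y\in\mathsf S_{++}$ and $v\in\mathcal E$,*

$$
\text{(a)}\ \ |\nabla^3h(y)[v,v,v]|\le\frac{2M}{\sqrt r}\|v\|_y^3,\qquad
\text{(b)}\ \ |\nabla^3h(y)[v,v,v]|\le6M\,|v|_y\,\|v\|_y^2.
$$

**Proof:** Let $a:=\nabla^2f(y)[v,v]$ and $c:=r|v|_y^2$, so that $\|v\|_y^2=a+c$. By Assumption 3.1 and (4), the left side is at most $(3\sqrt3\,\beta a+2c)|v|_y$. This gives (b). For (a), substitute $|v|_y=\sqrt{c/r}$ and use $3\sqrt3\,a\sqrt c\le2(a+c)^{3/2}$, which is the AM–GM inequality for $a/2,\,a/2,\,c$. □

The next fact of linear algebra goes back to Banach [13]; see also [3, Appendix 1]. It is also used in [6], and tacitly in [1]. We include the standard proof.

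**Lemma 3.2** *If a symmetric trilinear form $T$ on a Euclidean space satisfies $|T[u,u,u]|\le C\|u\|^3$ for all $u$, then $|T[v,u,u]|\le C\|v\|\|u\|^2$ for all $u,v$.*

**Proof:** Let $m$ be the maximum of $T[v,u,u]$ over unit vectors. Choose a maximizing pair with $\langle u,v\rangle$ largest. This inner product is nonnegative, since $u$ may be replaced by $-u$. The Lagrange conditions are $T[u,u,\cdot]=m\langle v,\cdot\rangle$ and $T[u,v,\cdot]=m\langle u,\cdot\rangle$. Adding them gives $T[u,e,e]=m$ for $e:=(u+v)/\|u+v\|$. If $u\ne v$, then $\langle u,e\rangle=\sqrt{(1+\langle u,v\rangle)/2}>\langle u,v\rangle$, contrary to our choice. So $u=v$ and $m\le C$. □

We state the definition of [3, Definition 3.1.1], in the notation of [1, Definition 3.2], for the case $\alpha_2=\alpha_3=1$ that occurs here.

**Definition 3.1** *Let $\alpha_1,\alpha_4,\alpha_5$ be positive $C^1$ functions of $r$. The family $\{\eta(r,\cdot):r>0\}$ is strongly self-concordant on $\Lambda$ with parameters $\alpha_1,1,1,\alpha_4,\alpha_5$ if the following hold.*

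*(i) The function $\eta$ is convex in $\lambda$. It is jointly continuous together with its first three $\lambda$-derivatives, and its gradient and Hessian are continuously differentiable in $r$.*

*(ii) Each $\eta(r,\cdot)$ tends to $+\infty$ at the boundary of $\Lambda$, and for all $d$,*

$$
|\nabla^3_{\lambda\lambda\lambda}\eta[d,d,d]|\le2\alpha_1^{-1/2}\big(\nabla^2_{\lambda\lambda}\eta[d,d]\big)^{3/2}.
$$

*(iii) For all $d$,*

$$
|d^{\mathsf T}\nabla_\lambda\eta'|\le\alpha_4\alpha_1^{1/2}\big(\nabla^2_{\lambda\lambda}\eta[d,d]\big)^{1/2},\qquad
|\nabla^2_{\lambda\lambda}\eta'[d,d]|\le2\alpha_5\,\nabla^2_{\lambda\lambda}\eta[d,d].
$$

The wording in [1] can be read as also requiring the third $\lambda$-derivative to be $C^1$ in $r$. That requirement involves a fourth derivative of $f$ and is used nowhere. It holds when $f$ is $C^4$, because the proof of Lemma 2.1 then gives $\eta\in C^4$.

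**Theorem 3.1** ([1, Theorem 3.2]) *Under Assumptions 2.1, 2.2 and 3.1, the family $\{\eta(r,\cdot):r>0\}$ is strongly self-concordant on $\Lambda$ with*

$$
\alpha_1=\frac r{(1+\beta)^2},\qquad\alpha_2=\alpha_3=1,\qquad
\alpha_4=\frac{(1+\beta)\sqrt{sk}}r,\qquad\alpha_5=\frac{(1+\beta)\sqrt{sk}+1/2}r.
$$

**Proof:** Lemma 2.1 gives (i) and the boundary behavior. Let $\xi:=|\rho|+\|d\|_2\to0$. For $v=O(\xi)$, the expression in braces in (7) equals

$$
\tfrac12\|u\|^2-\tfrac12\|v-u\|^2-\tfrac16\nabla^3h[v,v,v]-\tfrac\rho2|v|^2+o(\xi^3).
$$

Its maximizer is $x(r+\rho,\lambda+d)-x=u+O(\xi^2)$, by (6). So the supremum in (7) is

$$
\tfrac12\|u\|^2-\tfrac16\nabla^3h[u,u,u]-\tfrac\rho2|u|^2+o(\xi^3),\qquad u=p+\rho q.
$$

These are the quadratic and cubic terms of the Taylor expansion of the $C^3$ function $\eta$. Comparing the terms of types $d^2$, $d^3$, $\rho d$ and $\rho d^2$ gives

$$
\begin{aligned}
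\nabla^2_{\lambda\lambda}\eta[d,d]&=\|p\|^2,&\qquad
\nabla^3_{\lambda\lambda\lambda}\eta[d,d,d]&=-\nabla^3h[p,p,p],\\
d^{\mathsf T}\nabla_\lambda\eta'&=\langle p,q\rangle,&
\nabla^2_{\lambda\lambda}\eta'[d,d]&=-\nabla^3h[q,p,p]-|p|^2.
\end{aligned}
$$

By (4), $\|q\|^2=-\nabla F^{\mathsf T}q\le\sqrt{\nu/r}\,\|q\|$, so $\|q\|\le\sqrt{\nu/r}$. By Lemma 3.1(a), the Cauchy–Schwarz inequality, Lemma 3.2 and (4), the last three derivatives are bounded in absolute value by

$$
\frac{2M}{\sqrt r}\|p\|^3,\qquad\sqrt{\frac\nu r}\,\|p\|,\qquad\frac{2M\sqrt\nu+1}r\|p\|^2,
$$

respectively. These are the inequalities in (ii) and (iii). □

## 4 Algorithm

The Newton direction and the proximity measure of [1] are

$$
\Delta\lambda:=-(AH^{-1}A^{\mathsf T})^{-1}(Ax-b),\qquad
\delta=\delta(r,\lambda):=\big(r^{-1}\nabla^2_{\lambda\lambda}\eta[\Delta\lambda,\Delta\lambda]\big)^{1/2}.
$$

From now on, $p:=H^{-1}A^{\mathsf T}\Delta\lambda$ is the vector of (6) for $d=\Delta\lambda$. Then

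$$
A(x+p)=b,\qquad\|p\|^2=-\Delta\lambda^{\mathsf T}(Ax-b)=r\delta^2,\qquad|p|\le\delta.\tag{8}
$$

The method is [1, Algorithm 5.1], written so that all inner steps use the current value of $r$. As in [1], the subproblems (2) are solved exactly.

**Algorithm 4.1**

> **Input:** $\gamma,\epsilon_0\in(0,1)$, $r=r^{(0)}>\epsilon>0$, and $\lambda=\lambda^{(0)}\in\Lambda$.
>
> **While** $r>\epsilon$, perform an outer iteration:
>
> 1. Set $r:=\gamma r$.
> 2. Compute $\Delta\lambda$ at $(r,\lambda)$. Replace $\lambda$ by $\lambda+\alpha\Delta\lambda$, where $\alpha\ge0$ minimizes $\eta(r,\lambda+\alpha\Delta\lambda)$.
> 3. If $\delta(r,\lambda)>\epsilon_0$, return to Step 2.

Each execution of Step 2 is one Newton iteration.

## 5 Convergence and complexity

Assumptions 2.1, 2.2 and 3.1 hold throughout this section. The argument rests on weak duality: by (2), if $z\in\mathsf S_{++}$ and $Az=b$, then

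$$
\eta(r,\lambda)+h(r,z)\ge0\qquad\text{for all }r>0\text{ and all }\lambda.\tag{9}
$$

We find a point $z$ for which this gap is small, bound the gap after a barrier update, and show that Newton steps use it up at a fixed rate. Define the increasing function

$$
\kappa(\delta):=\tfrac12\delta^2(1-\delta)^{-6M},\qquad0\le\delta<1.
$$

**Lemma 5.1** *If $\delta=\delta(r,\lambda)<1$, then $z:=x+p$ satisfies $z\in\mathsf S_{++}$, $Az=b$, and*

$$
\eta(r,\lambda)+h(r,z)=R_h(p)\le r\kappa(\delta).
$$

**Proof:** By (8), $Az=b$, and the eigenvalues $w_i$ of $X^{-1/2}PX^{-1/2}$ satisfy $\sum_iw_i^2\le\delta^2$. Hence, for $0\le\tau\le1$, we have $x+\tau p\in\mathsf S_{++}$, and (3) gives $|p|_{x+\tau p}\le\delta/(1-\tau\delta)$. The stated equality follows from $\lambda^{\mathsf T}(Ax-b)=-\lambda^{\mathsf T}Ap=-\nabla h^{\mathsf T}p$.

For $\psi(\tau):=h(x+\tau p)$, Lemma 3.1(b) gives $\psi'''\le6M\delta(1-\tau\delta)^{-1}\psi''$. Since $\psi''(0)=r\delta^2$, it follows that $\psi''\le r\delta^2(1-\delta)^{-6M}$ on $[0,1]$. Now use $R_h(p)=\int_0^1(1-\tau)\psi''(\tau)\,d\tau$. □

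The same point $z$ justifies the stopping rule. The case $\delta=0$ below is the error bound of [1, Theorem 6.2].

**Theorem 5.1** *If $\delta=\delta(r,\lambda)<1$, then $f(z)-f(y)\le r\big(\nu+\sqrt\nu\,\delta+\kappa(\delta)\big)$ for every feasible point $y$ of (1).*

**Proof:** By convexity, (5) and $A(z-y)=0$,

$$
f(z)-f(y)\le R_f(p)+\nabla f^{\mathsf T}(z-y)=R_f(p)+r\operatorname{tr}\big(X^{-1}(Z-Y)\big).
$$

Here $R_f(p)\le R_h(p)\le r\kappa(\delta)$ and $\operatorname{tr}(X^{-1}Y)\ge0$. Also $\operatorname{tr}(X^{-1}Z)=\nu+\sum_iw_i\le\nu+\sqrt\nu\,\delta$. □

The next lemma treats short and long steps together.

**Lemma 5.2** *Let $\delta=\delta(r,\lambda)<1$, let $z$ be as in Lemma 5.1, and let $r_+=(1-\sigma)r$ with $0<\sigma<1$. Then*

$$
\eta(r_+,\lambda)+h(r_+,z)\le r\big(\kappa(\delta)+\sigma\sqrt\nu\,\delta+\sigma^2\nu\big).
$$

**Proof:** Apply (7) with $d=0$ and $\rho=-\sigma r$. The expression in braces is $-\rho\nabla F^{\mathsf T}v-r_+R_F(v)-R_f(v)$. Discard the term $-R_f(v)\le0$. By (3), with $w_i$ now the eigenvalues of $X^{-1/2}VX^{-1/2}$, what remains is

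$$
\sum_i\big(r_+\ln(1+w_i)-rw_i\big).
$$

Each summand is largest at $1+w_i=r_+/r$, where it equals $r_+\ln(r_+/r)-\rho\le\rho^2/r$. Therefore

$$
\eta(r_+,\lambda)\le\eta(r,\lambda)-\rho F(x)+\sigma^2\nu r.
$$

Add $h(r_+,z)=h(r,z)+\rho F(z)$ and apply Lemma 5.1. It remains to note that $\rho<0$, so convexity, (4) and (8) give

$$
\rho\big(F(z)-F(x)\big)\le\rho\nabla F^{\mathsf T}p\le\sigma r\sqrt\nu\,\delta.\qquad\square
$$

The usual decrease of a damped Newton step [12, Section 4.1] can also be read from (7).

**Lemma 5.3** *For any $r>0$ and $\lambda\in\Lambda$, the step size $\alpha=1/(1+M\delta)$ gives*

$$
\eta(r,\lambda+\alpha\Delta\lambda)\le\eta(r,\lambda)-rM^{-2}\omega(M\delta).
$$

**Proof:** Let $v\ne0$ with $x+v\in\mathsf S_{++}$. Put $\theta:=\|v\|/\sqrt r$ and $\psi(\tau):=h(x+\tau v)$. Lemma 3.1(a) says that $(\psi'')^{-1/2}$ has derivative at most $M/\sqrt r$. So $\psi''(\tau)\ge r\theta^2/(1+\tau M\theta)^2$, and integrating twice gives $R_h(v)\ge rM^{-2}\omega(M\theta)$.

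Now apply (7) with $\rho=0$ and $d=\alpha\Delta\lambda$, so that $u=\alpha p$. By (8) and the Cauchy–Schwarz inequality,

$$
\eta(r,\lambda+\alpha\Delta\lambda)-\eta(r,\lambda)\le-\alpha r\delta^2+r\sup_{\theta\ge0}\big\{\alpha\delta\theta-M^{-2}\omega(M\theta)\big\}.
$$

The concave function in braces has derivative $\alpha\delta-\theta/(1+M\theta)$, which vanishes at $\theta=\delta$. Substituting this value proves the claim. □

**Theorem 5.2** *Let $\gamma,\epsilon_0\in(0,1)$, $\sigma:=1-\gamma$, and $\delta(r^{(0)},\lambda^{(0)})\le\epsilon_0$. Then Algorithm 4.1 is well defined, and it performs at most*

$$
\left\lceil\frac1\sigma\ln\frac{r^{(0)}}\epsilon\right\rceil
\left(1+\frac{M^2\big(\kappa(\epsilon_0)+\sigma\sqrt\nu\,\epsilon_0+\sigma^2\nu\big)}{\gamma\,\omega(M\epsilon_0)}\right)\tag{10}
$$

*Newton iterations.*

**Proof:** Each outer iteration starts from a pair with $\delta(r,\lambda)\le\epsilon_0$. Fix the point $z$ given by Lemma 5.1 for this pair, and consider the gap $G(\cdot):=\eta(\gamma r,\cdot)+h(\gamma r,z)$.

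The line searches have solutions. Indeed, restricting the supremum in (2) to a small ball about $z$ and using Assumption 2.1 shows that the lower semicontinuous function $G$ is coercive.

By Lemma 5.2, the gap starts at no more than $r\big(\kappa(\epsilon_0)+\sigma\sqrt\nu\,\epsilon_0+\sigma^2\nu\big)$, and by (9) it never becomes negative. The first Newton iteration does not increase it. Every later one starts with $\delta>\epsilon_0$, so by Lemma 5.3 it lowers the gap by at least $\gamma rM^{-2}\omega(M\epsilon_0)$. Hence the second factor in (10) bounds the number of Newton iterations in one outer iteration. Since $\gamma\le e^{-\sigma}$, the first factor bounds the number of outer iterations. □

The two complexity theorems of [1] are special cases, with their original thresholds. We take $r^{(0)}\ge2\epsilon$ so that the ceiling can be absorbed.

**Theorem 5.3** ([1, Theorems 6.3 and 6.4]) *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $\delta(r^{(0)},\lambda^{(0)})\le\epsilon_0$.*

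*(i) If $\epsilon_0=(2-\sqrt3)/2$ and $\gamma=1-0.1/\sqrt{sk}$, then Algorithm 4.1 stops after $O(\sqrt{sk}\,\ln(r^{(0)}/\epsilon))$ Newton iterations. The constant depends only on $\beta$.*

*(ii) If $\epsilon_0=1/6$ and $\gamma\in(0,1)$ is fixed, then it stops after $O(sk\,\ln(r^{(0)}/\epsilon))$ Newton iterations. The constant depends only on $\beta$ and $\gamma$.*

**Proof:** In (i), $\sigma\sqrt\nu=0.1$ and $\gamma\ge0.9$, so the two factors in (10) are $O(\sqrt\nu\ln(r^{(0)}/\epsilon))$ and $O(1)$. In (ii), they are $O(\ln(r^{(0)}/\epsilon))$ and $O(\nu)$. □

## 6 Concluding remarks

Identity (7) gives the self-concordant family through its Taylor coefficients, and the iteration bounds through lower estimates of its remainders. Theorem 3.1 and Lemma 3.2 play no part in Section 5. Since the argument uses only the rank of $A$, the structured computation of Newton directions in [1, Section 4] is unaffected.

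As in [1], $\beta$ is treated as a constant in Theorem 5.3. With thresholds that ignore $\beta$, our constants grow exponentially in $\beta$ through $\kappa(\epsilon_0)$. The choice $\epsilon_0=1/(6M)$ removes this growth, because then $(1-\epsilon_0)^{-6M}\le(6/5)^6<3$. In that case (10) gives $O(M\sqrt{sk}\,\ln(r^{(0)}/\epsilon))$ iterations for $\sigma=0.1/(M\sqrt{sk})$, and $O(M^2sk\,\ln(r^{(0)}/\epsilon))$ iterations for fixed $\gamma$, with constants independent of $\beta$.

The discussion preceding [1, Theorem 6.3] also asserts that one Newton iteration suffices after each short update. That assertion is not part of the theorem, and we do not prove it. Our argument bounds this number by a constant depending only on $\beta$, which is all the theorem requires.
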